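# A direct proof of the modified functional delta method and of its application to risk functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified functional delta method (FDM) of Beutner and Zähle carries convergence in distribution through a quasi-Hadamard differentiable map, provided the limit takes its values in a separable set of tangent directions. The proofs known to us rely on an almost sure representation, or on an extended continuous mapping theorem obtained from the portmanteau theorem. We give a short proof that needs only the definition of convergence in distribution and Fatou's lemma. It covers nonseparable spaces with any σ-algebra between the open-ball and the Borel σ-algebra. We also reprove the limit theorem for plug-in estimators of a distortion risk measure at a distribution function $F$. Here the distortion function is assumed to be Lipschitz and differentiable at $F(t)$ for almost every $t$, and the empirical process is assumed to converge in the sup-norm with weight $(1+|t|)^\lambda$, $\lambda>1$. A remainder estimate replaces the FDM in this case, and the limit process need be neither continuous nor separably valued.

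*AMS subject classifications:* 60F05, 60B10, 62G20, 62G30

*Keywords:* Functional delta method; Quasi-Hadamard derivative; Open-ball σ-algebra; Lipschitz envelope; Distortion risk measure

## 1. Introduction

This article is concerned with the implication

$$
\sqrt n\,(T_n-\theta)\xrightarrow{d}V
\quad\Longrightarrow\quad
\sqrt n\,\big(f(T_n)-f(\theta)\big)\xrightarrow{d}\dot f(V), \tag{1}
$$

where $T_n$ estimates a parameter $\theta$ in a vector space and $\dot f$ is a derivative of $f$ at $\theta$. Beutner and Zähle [1, Theorem 4.1] established (1) for quasi-Hadamard differentiable $f$ and for $V$ with values in a separable set of tangent directions. In their modified functional delta method (FDM), the error $T_n-\theta$ must have a finite norm, but $\theta$ itself need not. This permits weighted sup-norms and leads to a limit theorem [1, Theorem 2.5] for the distortion risk measure

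$$
\rho_g(F):=\int_{-\infty}^0 g(F(t))\,dt-\int_0^\infty\big(1-g(F(t))\big)\,dt. \tag{2}
$$

Here $F$ is a distribution function (df), and $g:[0,1]\to[0,1]$ is nondecreasing with $g(0)=0$ and $g(1)=1$.

Two obstacles arise in proving (1). The difference quotients of $f$ are controlled only near the tangent directions. Moreover, empirical processes are typically measurable for the open-ball σ-algebra but not for the Borel σ-algebra, so that open sets and continuous functions cannot be used freely.

The proof in [1] follows Gill [5] and overcomes both obstacles with the Skorohod–Dudley–Wichura representation theorem. The simplest alternative we know goes through an extended continuous mapping theorem. See [6, Theorem 4.27] for Borel σ-algebras, [12, Theorems 1.11.1 and 3.9.4] for outer integrals, and [2, Appendix C] for the open-ball σ-algebra. This route passes from test functions to sets and back again by means of the portmanteau theorem.

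We will work with test functions throughout. Let $\psi$ be a test function on the range of $f$. Over each tangent direction $c$ we place a cone of height $\psi(\dot f(c))$ and slope $k$. We retain the cones that lie, up to $\varepsilon$, below the values of $\psi$ at the difference quotients with $n\ge k$. Differentiability ensures that the cone over a given $c$ is retained for large $k$. Separability ensures that the upper envelope of the retained cones is measurable. The envelope is therefore itself a test function, and Fatou's lemma completes the proof.

The ingredients have a history. The formula for the envelope is familiar from McShane's extension theorem [8]. The argument closest in spirit is Pollard's proof of the continuous mapping theorem [9, Section IV.2], which approximates one fixed function from below by countably many measurable continuous functions. The inequality we arrive at is a relative of Fatou's lemma for weakly converging Borel measures [4,10]. Our contribution is to choose one envelope that handles the varying maps and the measurability problem together.

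In Section 2 we recall quasi-Hadamard differentiability and treat $\rho_g$ by a Fréchet-type remainder estimate, an approach to L-statistics that goes back to Boos [3]. Section 3 contains two examples. The modified FDM is proved in Section 4, which uses nothing from Sections 2 and 3 except the definitions.

## 2. Quasi-Hadamard differentiability, and plug-in estimates of $\rho_g(F)$

As in [1], convergence in distribution is that of [9, Chapter IV]. For random elements $X_n,X$ of a metric space equipped with a σ-algebra, $X_n\xrightarrow{d}X$ means that $\mathbb E[\psi(X_n)]\to\mathbb E[\psi(X)]$ for all bounded, continuous and measurable real functions $\psi$. The following notion is taken from [1, Definition 2.1].

**Definition 2.1** (*Quasi-Hadamard differentiability*). Consider a vector space $\mathbf V$, a normed subspace $(\mathbf V_0,\|\cdot\|)$, subsets $\mathbf V_f\subset\mathbf V$ and $\mathbb C_0\subset\mathbf V_0$, and a normed space $\mathbf V'$. A map $f:\mathbf V_f\to\mathbf V'$ is quasi-Hadamard differentiable at $\theta\in\mathbf V_f$ tangentially to $\mathbb C_0\langle\mathbf V_0\rangle$ if there is a continuous map $\dot f:\mathbb C_0\to\mathbf V'$ such that

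$$
\frac{f(\theta+h_kv_k)-f(\theta)}{h_k}\longrightarrow\dot f(c) \tag{3}
$$

whenever $c\in\mathbb C_0$, $v_k\in\mathbf V_0$, $\|v_k-c\|\to0$, $0\ne h_k\to0$ and $\theta+h_kv_k\in\mathbf V_f$.

Fix $\lambda>1$ and put $\phi_\lambda(t):=(1+|t|)^\lambda$. Let $\mathbb D_\lambda$ be the space of càdlàg functions $v$ on $\mathbb R$ for which $\|v\|_\lambda:=\sup_t|v(t)|\phi_\lambda(t)$ is finite. Its continuous members form the subspace $\mathbb C_\lambda$, and $\mathcal D_\lambda$ denotes the σ-algebra generated by the maps $v\mapsto v(t)$. Let $\mathbb F_g$ be the set of df for which both integrals in (2) are finite. For a given $F\in\mathbb F_g$ we impose the following condition.

**(A)** The function $g$ is Lipschitz with constant $M$, and it is differentiable at $F(t)$ for Lebesgue almost every $t$.

Derivatives at $0$ and $1$ are one-sided, here and in the term "piecewise differentiable". In [1] it is assumed that $g$ is continuous and piecewise differentiable with bounded derivative, and that $F$ attains each point of nondifferentiability in $(0,1)$ at most once. These assumptions imply (A), by the mean value theorem.

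With $g':=0$ wherever the derivative does not exist, $g'$ is a Borel function with values in $[0,M]$. Since $1/\phi_\lambda$ is integrable,

$$
\dot\rho_{g,F}(v):=\int_{\mathbb R}g'(F(t))\,v(t)\,dt
$$

defines a bounded linear functional on $\mathbb D_\lambda$. The next result contains [1, Theorem 2.2].

**Theorem 2.2** (*Remainder estimate*). *Under* (A) *there is a nondecreasing function $\eta:[0,\infty)\to[0,\infty)$ with $\eta(0+)=0$ such that*

$$
\big|\rho_g(G)-\rho_g(F)-\dot\rho_{g,F}(G-F)\big|\le\|G-F\|_\lambda\;\eta\big(\|G-F\|_\lambda\big) \tag{4}
$$

*for all $G\in\mathbb F_g$ with $G-F\in\mathbb D_\lambda$. In particular, $\rho_g$ is quasi-Hadamard differentiable at $F$ tangentially to $\mathbb D_\lambda\langle\mathbb D_\lambda\rangle$, and hence to $\mathbb C_\lambda\langle\mathbb D_\lambda\rangle$, with derivative $\dot\rho_{g,F}$.*

**Proof.** With $\sup\emptyset:=0$, put

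$$
r(x,\delta):=\sup_{y\in[0,1],\ 0<|y-x|\le\delta}\left|\frac{g(y)-g(x)}{y-x}-g'(x)\right|,
\qquad
\eta(\delta):=\int_{\mathbb R}\frac{r(F(t),\delta)}{\phi_\lambda(t)}\,dt .
$$

The supremum may be restricted to rational $y$, so $r(\cdot,\delta)$ is measurable. As $r\le M$, condition (A) and dominated convergence give $\eta(0+)=0$. For $\delta:=\|G-F\|_\lambda$ we have $|G-F|\le\delta/\phi_\lambda\le\delta$. By (2), the left-hand side of (4) is therefore at most

$$
\int_{\mathbb R}\big|g(G)-g(F)-g'(F)(G-F)\big|\,dt\le\int_{\mathbb R}|G-F|\,r(F,\delta)\,dt\le\delta\,\eta(\delta).
$$

Taking $G=F+h_kv_k$ in (4), dividing by $|h_k|$ and using the continuity of $\dot\rho_{g,F}$ yields (3). □

This estimate gives [1, Theorem 2.5] at once, without the assumption made there that the limit process has continuous paths.

**Theorem 2.3** (*Limit distribution of $\rho_g(F_n)$*). *Let $\lambda>1$ and $F\in\mathbb F_g$, assume* (A)*, and suppose that*

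(i) *$F_n$ takes its values in $\mathbb F_g$, and $F_n(t)$ is a random variable for each $t$,*

(ii) *$V_n:=\sqrt n(F_n-F)$ takes its values in $\mathbb D_\lambda$,*

(iii) *$V_n\xrightarrow{d}B$ in $(\mathbb D_\lambda,\mathcal D_\lambda,\|\cdot\|_\lambda)$ for some random element $B$.*

*Then $\sqrt n\,(\rho_g(F_n)-\rho_g(F))\xrightarrow{d}\dot\rho_{g,F}(B)$ in $\mathbb R$.*

**Proof.** The map $(t,v)\mapsto v(t)=\lim_m v(\lceil mt\rceil/m)$ is jointly measurable. By Fubini's theorem, $\dot\rho_{g,F}$ is $\mathcal D_\lambda$-measurable and $\rho_g(F_n)$ is a random variable. The norm $\|\cdot\|_\lambda$ is measurable too, being a supremum over rational $t$.

Both $\dot\rho_{g,F}$ and the norm are continuous, so composing them with test functions on $\mathbb R$ produces test functions on $\mathbb D_\lambda$. Hence (iii) gives $\dot\rho_{g,F}(V_n)\xrightarrow{d}\dot\rho_{g,F}(B)$ and $\|V_n\|_\lambda\xrightarrow{d}\|B\|_\lambda$. In particular $\|V_n\|_\lambda$ is bounded in probability, and (4) shows that

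$$
\big|\sqrt n\,(\rho_g(F_n)-\rho_g(F))-\dot\rho_{g,F}(V_n)\big|\le\|V_n\|_\lambda\;\eta\big(n^{-1/2}\|V_n\|_\lambda\big)\xrightarrow{p}0 .
$$

Slutsky's lemma for real random variables finishes the proof. □

**Remark 2.4.** In [1] this result is deduced from the modified FDM, on the grounds that $\mathbb C_\lambda$ is separable. However, $v\mapsto v\phi_\lambda$ maps $\mathbb C_\lambda$ isometrically onto the bounded continuous functions on $\mathbb R$, so $\mathbb C_\lambda$ is not separable. The later versions [7, Theorem 3.1] and [2, Corollary 4.2] assume explicitly that $B$ lies in a separable set. Theorem 2.3 shows that the statement in [1] holds without this addition. ◇

## 3. Examples

### 3.1. Independent data

Let $F_n$ be the empirical df of $n$ i.i.d. observations with df $F$, and assume $\int\phi_\lambda^2\,dF<\infty$ for some $\lambda>1$. Then $\sqrt n(F_n-F)$ converges in distribution in $(\mathbb D_\lambda,\mathcal D_\lambda,\|\cdot\|_\lambda)$ to an $F$-Brownian bridge $B_F^\circ$. This is [11, Theorem 6.2.1], in the form stated in [7, Example 3.3].

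The Average Value-at-Risk at level $\alpha\in(0,1)$ corresponds to $g(x)=\min\{x/\alpha,1\}$. Condition (A) holds if $F$ attains the value $\alpha$ at most once, and Theorem 2.3 then recovers the known limit

$$
\sqrt n\,(\rho_g(F_n)-\rho_g(F))\xrightarrow{d}\frac1\alpha\int_{\{t:\,F(t)<\alpha\}}B_F^\circ(t)\,dt .
$$

Jumps of $F$ are allowed.

### 3.2. A continuous limit process that is not separably valued

The situation in Remark 2.4 does occur under the hypotheses of [1, Theorem 2.5]. Let $\xi_0,\xi_1,\dots$ be independent symmetric signs, and put $\beta(s):=\frac12\xi_j\sin s$ for $j\pi\le s<(j+1)\pi$. For $t\ge0$ and $s=\log(1+t)$, define

$$
F(t):=1-e^{-\lambda s},\qquad B(t):=e^{-\lambda s}\beta(s),
$$

and let both functions vanish for $t<0$. Since $\lambda|\beta|+|\beta'|\le\lambda$ wherever $\beta'$ exists, $F_n:=F+n^{-1/2}B$ is a df with finite mean. Thus $F_n\in\mathbb F_g$ for every Lipschitz $g$, and $\sqrt n(F_n-F)=B$ for all $n$.

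The paths of $B$ are continuous, and two different sign sequences give paths at $\|\cdot\|_\lambda$-distance $1$. A separable set therefore contains only countably many of these paths, and $B$ belongs to it with probability zero. Theorem 2.3 nevertheless applies to every $g$ satisfying (A).

## 4. Modified functional delta method

An estimate like (4) is not available for general quasi-Hadamard differentiable maps, and we now prove (1) without one. Let $\mathbf V,\mathbf V_0,\mathbf V_f,\mathbb C_0$ and $\mathbf V'$ be as in Definition 2.1. Let $\mathcal V_0$ be a σ-algebra on $\mathbf V_0$ that contains the open balls, and let $\mathcal V'$ be a sub-σ-algebra of the Borel σ-algebra of $\mathbf V'$. For each $n$, let $T_n$ be a map from a probability space $(\Omega_n,\mathcal F_n,\mathbb P_n)$ to $\mathbf V$.

**Theorem 4.1** (*Modified FDM*). *Let $f:\mathbf V_f\to\mathbf V'$ and $\theta\in\mathbf V_f$, let $\mathbb C_0$ be separable, and suppose that*

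(i) *all values of $T_n$ lie in $\mathbf V_f$,*

(ii) *$V_n:=\sqrt n(T_n-\theta)$ is a random element of $(\mathbf V_0,\mathcal V_0)$, and $V_n\xrightarrow{d}V$ for a random element $V$ with values in $\mathbb C_0$,*

(iii) *$Z_n:=\sqrt n(f(T_n)-f(\theta))$ is a random element of $(\mathbf V',\mathcal V')$,*

(iv) *$f$ is quasi-Hadamard differentiable at $\theta$ tangentially to $\mathbb C_0\langle\mathbf V_0\rangle$, with derivative $\dot f$.*

*Then $\dot f(V)$ is a random element of $(\mathbf V',\mathcal V')$, and $Z_n\xrightarrow{d}\dot f(V)$.*

This contains [1, Theorem 4.1]. Condition (iii) there concerns $f(W+\theta)$ for all measurable $W$, and serves to make $Z_n$ and its almost sure representation measurable. We retain only the measurability of $Z_n$, which the conclusion presupposes. As in [1], $\dot f$ need not be linear, $\mathbf V_0$ and $\mathbf V'$ need not be separable, and $\mathbb C_0$ need not be measurable.

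**Proof of Theorem 4.1.** If $U\subset\mathbf V'$ is open, then $\dot f^{-1}(U)$ is relatively open in the separable set $\mathbb C_0$. It is thus the trace on $\mathbb C_0$ of a countable union of open balls, which shows that $\dot f(V)$ is measurable.

Fix $\varepsilon>0$ and a continuous measurable function $\psi:\mathbf V'\to[0,1]$, and put $u:=\psi\circ\dot f$. For $k\in\mathbb N$, let $C_k$ be the set of all $c\in\mathbb C_0$ such that

$$
u(c)-k\|V_n-c\|\le\psi(Z_n)+\varepsilon\quad\text{everywhere on }\Omega_n,\text{ for all }n\ge k. \tag{5}
$$

The sets $C_k$ increase with $k$, and their union is $\mathbb C_0$. Indeed, suppose that $c\in\mathbb C_0$ lies in none of them. Then, for each $k$, (5) fails for some $n_k\ge k$ at some $\omega_k\in\Omega_{n_k}$. As $0\le\psi\le1$, this forces

$$
\|V_{n_k}(\omega_k)-c\|<1/k\qquad\text{and}\qquad\psi(Z_{n_k}(\omega_k))<u(c)-\varepsilon .
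$$

By the first inequality and (i), we may apply (3) with $v_k=V_{n_k}(\omega_k)$ and $h_k=n_k^{-1/2}$. It gives $Z_{n_k}(\omega_k)\to\dot f(c)$, which contradicts the second inequality.

Now define, with $\sup\emptyset:=0$,

$$
\ell_k(v):=\sup_{c\in C_k}\big(u(c)-k\|v-c\|\big)^+,\qquad v\in\mathbf V_0 .
$$

This function is $k$-Lipschitz with values in $[0,1]$. It is also $\mathcal V_0$-measurable: each $v\mapsto\|v-c\|$ is measurable, and since $u$ is continuous the supremum may be taken over a countable dense subset of $C_k$. Clearly $\ell_k\ge u$ on $C_k$, and (5) gives $\ell_k(V_n)\le\psi(Z_n)+\varepsilon$ for $n\ge k$. Fatou's lemma and (ii) therefore yield

$$
\mathbb E[u(V)]\le\liminf_{k\to\infty}\mathbb E[\ell_k(V)]
=\liminf_{k\to\infty}\lim_{n\to\infty}\mathbb E_n[\ell_k(V_n)]
\le\liminf_{n\to\infty}\mathbb E_n[\psi(Z_n)]+\varepsilon . \tag{6}
$$

Letting $\varepsilon\downarrow0$, and applying the resulting inequality also to $1-\psi$, we obtain $\mathbb E_n[\psi(Z_n)]\to\mathbb E[\psi(\dot f(V))]$. An arbitrary bounded test function reduces to this case by an affine change of scale. □

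**Remark 4.2.** The proof remains valid word for word if the norms are replaced by metrics, as in [1, Remark 4.2], or if $\sqrt n$ is replaced by any positive sequence tending to infinity. It uses (3) only for $h_k>0$, and the convergence in (ii) only for bounded measurable Lipschitz functions. ◇

**Remark 4.3.** Even without (iii), $\ell_k(V_n)-\varepsilon$ is a measurable minorant of $\psi(Z_n)$ for $n\ge k$. So (6) holds with the inner expectation on the right, whether or not $\psi$ is $\mathcal V'$-measurable. Passing to $1-\psi$, we see that the inner and outer expectations of $\psi(Z_n)$ both tend to $\mathbb E[\psi(\dot f(V))]$ for every bounded continuous $\psi$. Conditions (i), (ii) and (iv), with $\mathbb C_0$ separable, thus give $Z_n\xrightarrow{d}\dot f(V)$ in the sense of [12]. ◇

**Remark 4.4.** For Borel σ-algebras, and with the portmanteau theorem taken for granted, the extended continuous mapping theorem also has a proof of a few lines [6]. To obtain Theorem 4.1 along those lines, one needs

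- a portmanteau theorem for the smaller σ-algebra $\mathcal V_0$,
- a comparison of the preimages of an open set under the difference quotients and under $\dot f$,
- a replacement of the open sets arising in this comparison by measurable ones,
- a return from sets to test functions on $\mathbf V'$.

In the proof above, the functions $\ell_k$ take the place of all four steps. No probability is ever assigned to the sets $C_k$, so their measurability plays no role. ◇
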